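\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Geometric Proof That Reward Ambiguity Grows with Dimension
in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse reinforcement learning (IRL), many reward functions explain the same
expert. The result that Baheri (2023) labels the Main Theorem asserts that their
average pairwise $p$-Wasserstein distance $\Delta_d$ grows with the number $d$
of state-action pairs. We give a three-step proof of this growth. For rewards
drawn uniformly from the feasible part of $[0,1]^d$, we show that
$d^{1/p}/12\le\Delta_d\le d^{1/p}$, whatever the dynamics and the discount. The
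only geometric input is the volume of a pyramid. We also show that the literal
reading of the original statement, that every increase in $d$ increases
$\Delta_d$, is false. Our theorem is therefore a corrected form of it:
$\Delta_d$ increases whenever $d$ is multiplied by more than a fixed constant,
and some such constant is necessary.
\end{abstract}

\section{Introduction}

Inverse reinforcement learning asks which reward an observed expert is
maximizing. The answer is a whole polyhedron of rewards, the feasible set
\cite{ng}. Baheri \cite{baheri} proposed to measure this ambiguity with optimal
transport (OT). Theorem~4 of that paper, called the Main Theorem in its
supplementary material, says that the average distance between feasible rewards
grows with the dimension. The argument passes through a lemma that the variance
of the rewards grows, and then from variance to distance. Both steps are
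supported only heuristically. We know of no later proof; a recent survey
\cite{survey} describes the framework and stresses its dependence on the
representation of rewards.

The feasible set has been studied from several other directions. Metelli et
al.\ \cite{metelli} analyze how to estimate it, and Cao et al.\ \cite{cao}
determine when a reward can be identified. Poiani et al.\ \cite{poiani} use
upper bounds on volume to measure the effect of additional experts. The uniform
prior on a cube of rewards comes from Bayesian IRL \cite{birl}, and Lazzati and
Metelli \cite{lazzati} show that it can give different weights to the feasible
sets of different policies. In convex geometry, the closest work is that of
Bonnet et al.\ \cite{bonnet}, who bound the mean Euclidean distance in a convex
body through its one-dimensional marginals. For bodies in the unit cube their
lower bound stays below $3/4$, so it does not give growth.

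We also use marginals, and we control them by one observation about IRL. Each
action that the expert avoids determines a face of the feasible set, and that
face is the largest slice in its direction. The pyramids joining these faces to
a constant reward do not overlap, so the faces cannot all be large. Hence many
reward coordinates are spread out. Decomposing a polytope into pyramids is
classical \cite{schneider}, as is the formula we use for the mean difference of
a real random variable. Our contribution is their combination in this problem,
together with examples showing how the original statement must be corrected.

\section{Preliminaries}

Fix $1\le p<\infty$. For probability measures $\mu,\nu$ on a space with ground
metric $\rho$, the $p$-Wasserstein distance $W_p(\mu,\nu)$ is the infimum of
$(\E\,\rho(X,Y)^p)^{1/p}$ over couplings with $X\sim\mu$ and $Y\sim\nu$. Between
rewards, the proof in \cite{baheri} takes $W_p$ to be the $L^p$ distance on the
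state-action space. We use the same formula, with counting measure:
\begin{equation}\label{eq:W}
W_p(r,r')=\|r-r'\|_p=\Big(\sum_{s,a}|r(s,a)-r'(s,a)|^p\Big)^{1/p}.
\end{equation}
This is the Wasserstein distance between the point masses at $r$ and $r'$ for
the $\ell^p$ ground metric.

An environment consists of finite sets $\mathcal S$ and $\mathcal A$ of states
and actions, with $|\mathcal A|\ge2$, a transition kernel, and a discount
$\gamma\in[0,1)$. A policy $\pi$ started at $s$ has the occupancy vector
\[
\mu_s^\pi(j)=(1-\gamma)\sum_{t\ge0}\gamma^t\,
\mathbb P^\pi\big((s_t,a_t)=j\mid s_0=s\big),
\qquad j\in\mathcal S\times\mathcal A.
\]
Its entries are nonnegative and sum to one, and the return of $\pi$ under a
reward $r$ is $\langle\mu_s^\pi,r\rangle/(1-\gamma)$. Thus a stationary policy
$\pi^*$ is optimal for $r$ exactly when
\begin{equation}\label{eq:opt}
\langle\mu_s^{\pi^*},r\rangle\ge\langle\mu_s^\pi,r\rangle
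\qquad\text{for all $s$ and $\pi$.}
\end{equation}

\section{Problem Formulation}

As in \cite{baheri}, the dimension is $d=|\mathcal S|\,|\mathcal A|$. A
\emph{problem} is an environment together with a deterministic expert $\pi^*$.
Its feasible set is the compact convex set
\[
S_d=\{r\in[0,1]^d:\ \pi^*\text{ is optimal for }r\}.
\]
The proof in \cite{baheri} assumes that $S_d$ has positive measure. This holds
exactly when the expert is deterministic (see the closing remarks). It also
assumes that the state-action space is a compact subset of $\mathbb R^d$ and
that rewards are Lipschitz. Both hold once the $d$ pairs are identified with the
standard basis vectors. We define
\begin{equation}\label{eq:Delta}
\Delta_d=\E\,W_p(R,R'),\qquad R,R'\text{ independent and uniform on }S_d.
\end{equation}
The finite pairwise average written in \cite{baheri}, taken over any $N\ge2$
independent uniform samples, has expectation $\Delta_d$. Despite the notation,
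$\Delta_d$ depends on the problem and not only on $d$.

The original statement leaves the reward range, the sampling distribution and
the measure in \eqref{eq:W} unspecified, and some choice is unavoidable. If the
range or the distribution may shrink with $d$, then $\Delta_d$ can tend to zero.
If the sum in \eqref{eq:W} is replaced by an average, then $\Delta_d\le1$.
Replacing $[0,1]$ by another fixed interval only multiplies $\Delta_d$ by the
length of that interval. With these conventions, \textbf{there are two
questions:}

\head{1. Growth.} Must $\Delta_d$ grow with $d$, regardless of the dynamics, and
at what rate?

\head{2. Monotonicity.} How large an increase in $d$ forces an increase in
$\Delta_d$?

\section{Theoretical Results}

Theorem~1 is the main result. The other two theorems describe how far it can be
strengthened, and its proof uses neither.\footnote{The supplementary material
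contains all three proofs.}

\head{Theorem 1: Growth of Reward Ambiguity with Dimension.}
For every problem of dimension $d$ and every $1\le p<\infty$,
\begin{equation}\label{eq:main}
\frac{d^{1/p}}{12}\ \le\
\frac13\Big(1-\frac1{|\mathcal A|}\Big)^{1+1/p}d^{1/p}
\ \le\ \Delta_d\ \le\ d^{1/p}.
\end{equation}
In particular, $\Delta_d\to\infty$ along every sequence of problems with
$d\to\infty$, and any two problems with dimensions $d'>12^p d$ satisfy
$\Delta_{d'}>\Delta_d$.

\head{Implications.} The dimension determines the ambiguity up to an absolute
constant. No mixing assumption is needed, and the bound does not deteriorate as
$\gamma\to1$. Growth of the total variance, from which \cite{baheri} starts, now
comes out as a consequence. Taking $p=2$ gives
$\sum_j\operatorname{Var}(R_j)=\frac12\E\|R-R'\|_2^2\ge d/288$.

\head{Theorem 2: Failure of Stepwise Monotonicity.} Let $\gamma=4/5$.

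\noindent\textbf{1. More states:} For every $1\le p<\infty$ and all large $k$,
there are two-action problems of dimensions $10k$ and $12k$ with
$\Delta_{12k}<\Delta_{10k}$.

\noindent\textbf{2. More actions:} For every $p>4$, there is a problem whose
ambiguity decreases when one action is added and everything else is kept.

\head{Implications.} These problems satisfy all three assumptions of
\cite{baheri}. Theorem~4 of that paper is therefore false if it is read as
strict monotonicity in $d$. We do not claim that the factor $12^p$ in Theorem~1
is optimal, but it cannot be replaced by a factor below $6/5$, or by a fixed
additive gap.

\head{Theorem 3: Sharper Growth for the 1-Wasserstein Distance.}
For $p=1$, every problem satisfies
\[
d-2|\mathcal S|\ <\ 3\Delta_d\ \le\ d.
\]

\head{Implications.} For $p=1$ and a fixed number of states, adding two actions
always increases the ambiguity strictly. This remains true if the dynamics, the
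discount and the expert all change at the same time.

\section{Discussion}

The same setting clarifies the other three theorems of \cite{baheri}. The first
asserts, under unspecified regularity conditions, that a reward $R_n$ inferred
from $n$ trajectories converges to the true reward. Those conditions must
restrict the rewards enough to make the true one identifiable. Indeed, if
$R_{\rm true}$ is uniform on $S_d$, then the trajectories of $\pi^*$, and hence
$R_n$, are independent of it. The triangle inequality gives
$\Delta_d\le2\,\E\|R_{\rm true}-x\|_p$ for every fixed $x$. Therefore
$\E\,W_p(R_n,R_{\rm true})\ge d^{1/p}/24$ for every estimator and every $n$.

The second concerns minimizers of $x\mapsto\sum_{i=1}^N W_p(x,r_i)$ over a
compact set of rewards. They exist by continuity, as observed in \cite{baheri}.
A strictly convex norm does not make them unique, since for $N=2$ every point of
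the segment $[r_1,r_2]$ is a minimizer. The classical remedy is to exclude
collinear data (see \cite{median} for the Euclidean case). If $1<p<\infty$ and
$x\ne y$ both minimize over a convex set, evaluating at their midpoint forces
equality in the triangle inequality for each pair $x-r_i$, $y-r_i$. Each pair is
then linearly dependent, so all the $r_i$ lie on the line through $x$ and $y$.
The third theorem asks only for a finite bound $C(\epsilon)$ on the effect of
noise. For rewards in $[0,1]^d$, the choice $C(\epsilon)=d^{1/p}$ suffices.

Our results concern finite state-action spaces, the distance \eqref{eq:W} and
uniform sampling. They do not cover other embeddings of rewards into a
Wasserstein space, or distances that identify rewards related by shaping.

\section{Conclusion}

Reward ambiguity grows like $d^{1/p}$ in every finite environment, although it
need not increase at every step. The proof uses only two properties of
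optimality: it survives mixing the reward with a constant, and it survives
lowering the reward of an unused action. The best factor by which $d$ must grow
to force an increase remains to be determined.

\section{Supplementary Material}

\head{Proof of Theorem 1.}

\noindent The upper bound is the diameter of the cube. For the lower bound, let
$J$ be the set of pairs $(s,a)$ with $a\ne\pi^*(s)$, and let
$m=|J|=(1-1/|\mathcal A|)d$. For $j\in J$ put
\[
B_j=\{r\in S_d:r_j=0\},\qquad M_j=\frac{\vol_{d-1}(B_j)}{\vol_d(S_d)}.
\]

\emph{Step 1: pyramids.} Occupancy vectors sum to one, so \eqref{eq:opt} is
preserved by $r\mapsto(1-t)r+t\one$ for $0\le t\le1$, where
$\one=(1,\dots,1)$. Hence $S_d$ contains the pyramid with base $B_j$ and apex
$\one$. This pyramid has height $1$ and volume $\vol_{d-1}(B_j)/d$. At each of
its points, coordinate $j$ is a smallest coordinate, so the pyramids for
$i\ne j$ meet only within the hyperplane $r_i=r_j$. Adding their volumes gives
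\[
\sum_{j\in J}M_j\le d.
\]

\emph{Step 2: slices.} For $j\in J$, lowering $r_j$ to $0$ leaves the left side
of \eqref{eq:opt} unchanged and cannot increase the right side. Thus every slice
$S_d\cap\{r_j=t\}$ translates into $B_j$, and the density $f$ of $R_j$ is at
most $M_j$. Let $F$ be its distribution function. A point $t$ lies between $R_j$
and $R_j'$ with probability $2F(t)(1-F(t))$, so
\begin{equation}\label{eq:gini}
\E|R_j-R_j'|=2\int_0^1F(1-F)\,dt
\ \ge\ \frac2{M_j}\int_0^1F(1-F)f\,dt=\frac1{3M_j}.
\end{equation}

\emph{Step 3: summation.} By H\"older's inequality and then the
arithmetic--harmonic mean inequality,
\[
\Delta_d\ \ge\ m^{1/p-1}\sum_{j\in J}\frac1{3M_j}
\ \ge\ m^{1/p-1}\,\frac{m^2}{3d}
=\frac13\Big(\frac md\Big)^{1+1/p}d^{1/p}.
\]
Since $m/d\ge1/2$ and $1+1/p\le2$, this proves \eqref{eq:main}.
\hfill$\square$

\head{Proof of Theorem 2.}

\noindent In all the examples the expert plays action $1$. We use the standard
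criterion that a policy is optimal if and only if, at every state, no deviation
for a single step improves its return \cite{puterman}.

If $X,X'$ are independent and uniform on $[0,1]$, then
$\E|X-X'|^p=c:=2/((p+1)(p+2))$. The coordinates of a uniform point in the
triangle $0\le y\le x\le1$ have densities $2x$ and $2(1-y)$. For either
coordinate, the corresponding moment is
\[
b:=8\int_0^1\!\!\int_0^x xy(x-y)^p\,dy\,dx=\frac{4c}{p+4}\le\frac45\,c.
\]

\emph{Part 1.} Let $L_n$ have $n$ states and two actions, both of which leave
the state unchanged. Its feasible set is the product of the triangles
$r(s,2)\le r(s,1)$. Jensen's inequality gives $\Delta(L_n)\le(2nb)^{1/p}$.

Let $T_n$ have states $0,\dots,n-1$, with $n\ge2$, and two actions. State $0$ is
absorbing. From any other state, action $1$ leads to a uniformly random nonzero
state and action $2$ leads to $0$. Write $u$ for the average of $r(s,1)$ over
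$s\ne0$. Since $\gamma/(1-\gamma)=4$, a reward is feasible exactly when
\begin{equation}\label{eq:trap}
r(0,2)\le r(0,1),\qquad
r(s,2)+4r(0,1)\le r(s,1)+4u\quad(s\ne0).
\end{equation}
These inequalities hold on the set
$G=\{u\ge\frac12,\ r(0,2)\le r(0,1)\le\frac14\}$, which has volume
$\frac12\cdot\frac1{32}=\frac1{64}$.

Let $U,U'$ be independent and uniform on the whole cube. Put
$Z_n=n^{-1/p}\|U-U'\|_p$ and $z=(2c)^{1/p}$. The $Z_n$ are uniformly bounded, so
the law of large numbers gives $\E|Z_n-z|\to0$. Conditioning $U$ and $U'$ to be
feasible produces the pair in \eqref{eq:Delta}. Hence
\begin{equation}\label{eq:cond}
\big|n^{-1/p}\Delta(T_n)-z\big|\le64^2\,\E|Z_n-z|\longrightarrow0.
\end{equation}
Thus $\Delta(T_{5k})\sim(10kc)^{1/p}$, whereas
$\Delta(L_{6k})\le(9.6\,kc)^{1/p}$. The dimensions are $10k$ and $12k$.

\emph{Part 2.} Obtain $T_n^+$ from $T_n$ by adding an action $3$ with the same
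transitions as action $1$. Feasibility now means \eqref{eq:trap} together with
$r(s,3)\le r(s,1)$ for all $s$. Take $U,U'$ independent and uniform subject to
these last constraints alone. Different states are again independent, and each
contributes $c+2b$ to $\E\|U-U'\|_p^p$. Each $U(s,1)$ is distributed as the
maximum of two independent uniform variables, so $G$ has probability at least
$\frac12\int_0^{1/4}2x^2\,dx=\frac1{192}$. The argument for \eqref{eq:cond},
with $192$ in place of $64$, gives $\Delta(T_n^+)\sim(n(c+2b))^{1/p}$. If $p>4$
then $2b<c$, so $\Delta(T_n^+)<\Delta(T_n)$ for large $n$. \hfill$\square$

\head{Proof of Theorem 3.}

\noindent Theorem~1 gives
$3\Delta_d\ge(d-|\mathcal S|)^2/d>d-2|\mathcal S|$. It remains to show that
$\E|R_j-R_j'|\le1/3$ for every coordinate $j$. This bound for marginals of
convex bodies appears in \cite{bonnet}, and we include a proof.

By Brunn's theorem, a one-dimensional marginal of the uniform distribution on a
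convex body has a log-concave density \cite{schneider}. The density $f$ of $R_j$
is positive on $(0,1)$, because the convex body $S_d$ contains $0$ and $\one$.
As in \cite{bobkov}, the function $f\circ F^{-1}$ is concave: it is locally
Lipschitz, with nonincreasing derivative $(\log f)'\circ F^{-1}$ almost
everywhere. Its reciprocal $g=(F^{-1})'$ is therefore convex, and
$\int_0^1g=1$. On $(0,\frac12]$ the function $g(v)+g(1-v)$ is nonincreasing,
while $v(1-v)$ is increasing with average $1/6$. Substituting $v=F(t)$ in the
first identity of \eqref{eq:gini} and applying Chebyshev's integral inequality
gives
\[
\E|R_j-R_j'|=2\int_0^{1/2}v(1-v)\big(g(v)+g(1-v)\big)\,dv
\le2\cdot\frac16\int_0^1g=\frac13.
\]
Summing over $j$ completes the proof. \hfill$\square$

\head{Remarks.} We verify that $S_d$ has positive volume exactly when the
stationary expert is deterministic. Write $Q_r(s,a)$ for the return from playing
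$a$ at $s$ and following $\pi^*$ afterwards. It is linear in $r$.

If $\pi^*$ is deterministic, let $r$ be the indicator of the pairs
$(s,\pi^*(s))$. Every one-step deviation then loses exactly $1$, so all rewards
in the cube sufficiently close to $r$ are feasible.

If $\pi^*$ gives positive probability to two actions $a\ne a'$ at a state $s$,
optimality forces $Q_r(s,a)=Q_r(s,a')$. This linear equation is nontrivial. To
see this, take $r(s,a)=1/\pi^*(a\mid s)$, $r(s,a')=-1/\pi^*(a'\mid s)$, and
$r=0$ elsewhere. The expert's return is then zero from every state, so $Q_r=r$
and the equation fails. Hence $S_d$ lies in a hyperplane.

\end{document}
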